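\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pK}{\mathcal{P}(\mathcal{K})}
\newcommand{\X}{\mathcal{X}_T}
\newcommand{\D}{\mathbb{D}_T}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}
\title{The number of ODEs needed to approximate a deterministic mean field type control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the number of ordinary differential equations needed to approximate the bundles of motions of a deterministic mean field type control system on a cube in $\R^d$ within Hausdorff distance $\varepsilon$ on a time interval $[0,T]$. The approximating system may have any structure, but it must serve all initial distributions, and its initial state must depend on them continuously. We give a planar system with smooth pairwise interaction for which this number grows exponentially in $T$ at a fixed accuracy. For bounded dynamics with Lipschitz constants $a>0$ in the state and $b>0$ in the distribution, the worst-case growth rate is exactly $d(a+b)$. Namely, $O((e^{(a+b)T}/\varepsilon)^d)$ equations always suffice, whereas for each $\lambda\in(a,a+b)$ some system requires $(e^{\lambda T}/\varepsilon)^d$ equations, up to a logarithmic factor, for small $\varepsilon$ and large $T$. Exponential growth needs both control and interaction: if either is absent, the number of equations at a fixed accuracy is at most polynomial in $T$.

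\medskip
\noindent\textbf{MSC:} 93A14, 93B11, 49N80, 41A46.
\end{abstract}

\section{Introduction}

The subject of this paper is model reduction for first-order mean field type control systems. In such a system, each agent of a continuum steers an ordinary differential equation whose right-hand side also depends on the current distribution of the agents. Every initial distribution thus generates a bundle of motions in the space of probabilities. We refer to \cite{Sznitman} for uncontrolled dynamics and to \cite{JMQ} for the control setting.

Averboukh \cite{Av}, continuing \cite{AvLattice}, showed that on a compact set these bundles can be approximated by those of a finite system of ODEs, namely the Kolmogorov equation of a mean field Markov chain. One lattice chain of step $h$ serves all initial distributions, with Hausdorff error $O(\sqrt h)$. Hence $O(\varepsilon^{-2d})$ equations give accuracy $\varepsilon$ on $[0,T]$. The constants come from a Gronwall-type iteration, so the resulting number of equations is exponential in $T$.

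We ask how far this number can be lowered when the Markov chain is replaced by an arbitrary controlled system of ODEs. As in the theory of nonlinear widths \cite{DHM}, we require its initial state to be a continuous function of the initial distribution. Let $N(\varepsilon,T)$ be the least number of equations that gives accuracy $\varepsilon$ for all initial distributions on a given cube.

The closest lower bound known to us is due to Burguet and Shi \cite{BS}. They proved that a map of positive entropy induces a system of infinite mean dimension on probabilities. In our terms, the number of parameters grows linearly with the horizon; there is neither control nor interaction in their setting. Much faster growth of covering numbers occurs if one compares laws of whole trajectories \cite{JCZ}, but that distance is finer than the one in \cite{Av}, which sees only the distributions at each time. Lower bounds on the number of states of finite abstractions of uncontrolled systems are given in \cite{DG}. Rates at a fixed horizon have been determined for particular approximations, such as the upwind scheme \cite{DLV} and the $N$-particle problem of stochastic mean field control \cite{DDJ,Munoz}. We know of no earlier lower bound for $N(\varepsilon,T)$ that is superlinear in $T$.

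Our first result is that $N(\varepsilon,T)$ can grow exponentially in $T$ at a fixed $\varepsilon$. This happens for an autonomous planar system with smooth pairwise interaction (Theorem~\ref{th:smooth}).

The second result identifies the worst growth rate. Consider all bounded dynamics on cubes in $\R^d$ with Lipschitz constants $a>0$ in the state and $b>0$ in the distribution, the latter for the metric $W_2$. Theorem~\ref{th:sharp} implies that
\begin{equation}\label{eq:rate}
\sup\ \limsup_{T\to\infty}\frac{\ln N(\varepsilon,T)}{T}=d(a+b),
\end{equation}
where the supremum is over these systems and over $\varepsilon>0$. The theorem also shows that the optimal power of $1/\varepsilon$ is $d$.

Instability alone does not account for this growth. For fixed $\varepsilon$, we prove that $N(\varepsilon,T)=O(T)$ if the dynamics does not depend on the control, and $N(\varepsilon,T)=O(T^6)$ if it does not depend on the distribution (Theorem~\ref{th:poly}). In our examples, the initial distribution stores exponentially many numbers. The control selects one of them, as in the index problem of communication complexity \cite{KNR}, and the interaction amplifies it to a visible size. The approximating system is initialized before the control is chosen, so it has to keep all these numbers.

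The upper bounds are existence results that show the extent of the lower bounds. The systems that realize them are not Markov chains and are not meant as numerical methods.

The paper has the following structure. Sections~\ref{s:notation} and~\ref{s:system} contain the notation and the assumptions. Finite-dimensional models are defined in Section~\ref{s:models}. The smooth example is built in Section~\ref{s:smooth}, and the growth rate is found in Section~\ref{s:sharp}. Section~\ref{s:poly} treats systems without control or without interaction.

\section{General notation}\label{s:notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, $e_1$ is the first basis vector, and $s^+\triangleq\max(s,0)$.
\item $\K$ is a closed cube in $\R^d$. The set $\pK$ of probabilities on $\K$ carries the Wasserstein metric $W_2$ and is compact. The space of probabilities on $\R^d$ with finite second moment is $\mathcal P^2(\R^d)$.
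\item For flows of probabilities on $[0,T]$, we put
\[\dd(m(\cdot),m'(\cdot))\triangleq\sup_{t\in[0,T]}W_2(m(t),m'(t)).\]
The corresponding Hausdorff distance between nonempty sets of flows is $\HH$.
\item Convex combinations of flows are mixtures. Since $W_2^2$ is jointly convex,
\begin{equation}\label{eq:convex}
\dd\Big(\sum\nolimits_i\omega_im_i(\cdot),\sum\nolimits_i\omega_im_i'(\cdot)\Big)\le\max_{i:\,\omega_i>0}\dd(m_i(\cdot),m'_i(\cdot)).
\end{equation}
\item $\Sigma_M$ is the simplex of probability vectors indexed by a set of $M$ elements. If this set is $\mathcal S\subset\R^d$, then $\mathscr I(\mu)\triangleq\sum_{x\in\mathcal S}\mu_x\delta_x$.
\end{itemize}

\section{First-order mean field type control system}\label{s:system}

We use the setting of \cite{Av}, with constants that do not depend on the horizon. An agent moves according to
\[\dot x=f(t,x,m(t),u),\qquad u\in U,\]
where $m(t)$ is the distribution of all agents and $f:[0,\infty)\times\R^d\times\pK\times U\to\R^d$. The following conditions are assumed throughout:
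\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $U$ is a compact metric space and $f$ is continuous;
\item $f(t,x,m,u)=0$ for $x\notin\K$;
\item $\|f\|\le R$ for some $R>0$;
\item\label{c4} $\|f(t,x,m,u)-f(t,x',m',u)\|\le a\|x-x'\|+bW_2(m,m')$.
\end{enumerate}

Let $\mathcal U_T$ be the set of relaxed controls, i.e., of measures $\xi(du|t)dt$ on $[0,T]\times U$. A distribution of controls is a probability $\alpha$ on $\K\times\mathcal U_T$. The \emph{motion} produced by $\alpha$ is the flow $m(\cdot)$ determined by
\[\dot X(t)=\int_Uf(t,X(t),m(t),u)\,\xi(du|t),\qquad m(t)=\operatorname{Law}X(t),\qquad \operatorname{Law}(X(0),\xi)=\alpha.\]
It exists, is unique and stays in $\pK$ \cite[Section 3]{Av}. The \emph{bundle} $\X(m_0)$ consists of all motions on $[0,T]$ with $m(0)=m_0$. Motions are $R$-Lipschitz in time, so the set of all motions is totally bounded. We put
\[\D(m_0,m_0')\triangleq\HH(\X(m_0),\X(m_0')).\]

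\begin{lemma}\label{l:stab}
One has $\D(m_0,m_0')\le e^{(a+b)T}W_2(m_0,m_0')$. Moreover, the motion is a uniformly continuous function of $\alpha$ for the total variation distance.
\end{lemma}
\begin{proof}
Realize $(X(0),\xi)$ and $(X'(0),\xi')$ on one probability space. Then
\[\|\dot X-\dot X'\|\le a\|X-X'\|+b\|X-X'\|_{L^2}+2R\,\mathbf 1_{\xi\ne\xi'}.\]
The inequalities of Minkowski and Gronwall give
\[\dd(m(\cdot),m'(\cdot))\le e^{(a+b)T}\big(\|X(0)-X'(0)\|_{L^2}+2RT\,\mathbb P(\xi\neq\xi')^{1/2}\big).\]
For the first claim, glue $\alpha$ with an optimal plan and take $\xi'=\xi$. For the second, use a maximal coupling of $\alpha$ and $\alpha'$.
\end{proof}

\section{Finite-dimensional models}\label{s:models}

\begin{definition}\label{d:model}
A \emph{model of order $n$} on $[0,T]$ consists of
\begin{itemize}
\item a control system $\dot\zeta=g(t,\zeta,v)$, $v\in V$, on a closed invariant set $Z\subset\R^n$, where $V$ is a compact metric space and $g$ is continuous and Lipschitz in $\zeta$;
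\item a continuous initialization $E:\pK\to Z$;
\item a continuous output $Y:[0,T]\times Z\to\mathcal P^2(\R^d)$.
\end{itemize}
Let $\mathcal Y_T(\zeta_0)$ be the set of flows $Y(\cdot,\zeta(\cdot))$ generated by relaxed controls from $\zeta(0)=\zeta_0$. The \emph{error} of the model is
\[\sup_{m_0\in\pK}\HH\big(\X(m_0),\mathcal Y_T(E(m_0))\big).\]
We denote by $N(\varepsilon,T)$ the least order of a model with error at most $\varepsilon$.
\end{definition}

All parts of a model may depend on $f$, $\varepsilon$ and $T$. A mean field Markov chain on a finite set $\mathcal S$, with continuous rates that are Lipschitz in the distribution, gives a model of order $|\mathcal S|$. Here $Z$ is the simplex, $V=U^{\mathcal S}$, $g$ is the right-hand side of the Kolmogorov equation, $Y=\mathscr I$, and $E$ is given by a continuous partition of unity. Thus our lower bounds also apply to the number of states of such chains.

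The lower bounds rest on the following lemma. Its proof is the usual derivation of the topological Radon theorem \cite{BB} from the Borsuk--Ulam theorem.

\begin{lemma}\label{l:sep}
Let $M\ge2$, and let $p\mapsto m_p$ be a continuous map from $\Sigma_M$ to $\pK$. Assume that
\begin{equation}\label{eq:sep}
\D(m_p,m_{p'})>3\varepsilon\quad\text{whenever }p_q\ge1/M\text{ and }p'_q=0\text{ for some }q.
\end{equation}
Then $N(\varepsilon,T)\ge M-1$.
\end{lemma}
\begin{proof}
The set $\{x\in\R^M:\sum x_q=0,\ \sum|x_q|=2\}$ is a centrally symmetric sphere of dimension $M-2$. For $x$ in this sphere, $p=x^+$ and $p'=(-x)^+$ lie in $\Sigma_M$ and have disjoint supports, so \eqref{eq:sep} applies to them. If a model has order at most $M-2$, the Borsuk--Ulam theorem gives $x$ with $E(m_p)=E(m_{p'})$. An error of at most $\varepsilon$ would then imply $\D(m_p,m_{p'})\le2\varepsilon$.
\end{proof}

\begin{remark}
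Some restriction on the model is needed, since one real number can index any finite net of $\pK$. However, the continuity of $E$ can be traded for quantitative bounds. Let $E$ be any map into a ball of radius $\Lambda$ for some norm on $\R^n$. Let $g$ and $Y$ be $\Lambda$-Lipschitz in $\zeta$ for this norm, and let the error be at most $\varepsilon$. Then $\mathcal Y_T$ is $\Lambda e^{\Lambda T}$-Lipschitz. Condition \eqref{eq:sep} applies, in one order or the other, to any two of the $2^M-1$ uniform distributions on nonempty sets of indices. The corresponding initial states are therefore $\varepsilon\Lambda^{-1}e^{-\Lambda T}$-separated. Comparing volumes, we get
\[n\ge\frac{M-1}{\log_2(1+2\Lambda^2e^{\Lambda T}/\varepsilon)}.\]
So the exponential rates in our lower bounds hold for such models as well, provided that $\Lambda=e^{o(T)}$.
\end{remark}

The upper bounds use the next lemma.

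\begin{lemma}\label{l:real}
Let $E:\pK\to\R^n$ be continuous, with image $Z_0$. Let $\Gamma:Z_0\times[0,1]\to C([0,T];\pK)$ be a continuous map such that
\[\sup_{m_0}\HH\big(\X(m_0),\Gamma(E(m_0),[0,1])\big)<\varepsilon.\]
Then $N(\varepsilon,T)\le n+1$.
\end{lemma}
\begin{proof}
Take $\varepsilon'<\varepsilon$ larger than the supremum, and $t_0\in(0,T]$ with $2Rt_0\le\varepsilon-\varepsilon'$. Let $\vartheta\geq0$ be continuous, supported in $[0,t_0]$ and of integral $1$. On $Z_0\times[0,\infty)$ consider the system
\[\dot\zeta=0,\qquad\dot s=\vartheta(t)v,\qquad v\in[0,1],\]
with initial state $(E(m_0),0)$ and output $\Gamma(\zeta,\min(s,1))(t)$. For $t\ge t_0$, the variable $s$ equals a constant $s_*$, which can be any point of $[0,1]$.

It suffices to show that a motion $m(\cdot)\in\X(m_0)$ within $\varepsilon'$ of $\Gamma(\zeta,s_*)$ is within $\varepsilon$ of the output. This is clear for $t\ge t_0$. For $t<t_0$, the output is within $\varepsilon'$ of $\tilde m(t)$ for some $\tilde m(\cdot)\in\X(m_0)$, and $W_2(\tilde m(t),m(t))\le2Rt_0$.
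\end{proof}

In both examples, the agents form several populations that live in separate \emph{blocks}. These are translates $B_i$ of $B\triangleq[-6,6]^d$ whose mutual distances exceed $\operatorname{diam}B$. In each block we use coordinates relative to its center. If $m=\sum w_im^i$ and $\tilde m=\sum w_i\tilde m^i$, where $m^i$ and $\tilde m^i$ are probabilities on $B_i$, then
\begin{equation}\label{eq:blocks}
W_2^2(m,\tilde m)=\sum\nolimits_iw_iW_2^2(m^i,\tilde m^i).
\end{equation}
Indeed, under any plan the mass leaving $B_i$ equals the mass entering it. Matching these two parts inside $B_i$, for every $i$, strictly lowers the cost unless they all vanish.

\section{Exponential lower bound for a smooth interaction}\label{s:smooth}

\begin{theorem}\label{th:smooth}
Let $d=2$ and $U=\{-1,1\}$. There exist a square $\K$ and compactly supported $C^\infty$ maps $f_0$, $f_1$, $k$ such that the dynamics
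\begin{equation}\label{eq:pairwise}
f(x,m,u)=f_0(x)+uf_1(x)+\int k(x,x')\,m(dx')
\end{equation}
satisfies \ref{c1}--\ref{c4} and
\[N(\varepsilon,T)\ge2^n-1\qquad\text{for all }n\ge1,\quad T\ge7n+2,\quad\varepsilon<1/12.\]
\end{theorem}

Fix smooth functions with the following properties:
\begin{itemize}
\item $\chi:\R\to[0,1]$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$;
\item $\sigma:\R\to[-1,1]$ satisfies $\sigma(r)=\operatorname{sgn}r$ for $|r|\ge1/2$;
\item $\omega\ge0$ is $6$-periodic, vanishes on $[0,3]$, and $\int_0^6\omega=\ln3$;
\item $\psi\ge0$ is supported in $(-1,1)\times(e^{-3},1)$ and equals $1$ on $\{0\}\times[e^{-2},e^{-1}]$.
\end{itemize}
We use four blocks, each of mass $1/4$, with normalized distributions $m^1,\dots,m^4$. Coordinates that are not mentioned stay constant.
\begin{enumerate}
\item The \emph{leaders} obey $\dot x_1=\chi(x_1)u$. We put $\ell\triangleq\int x_1\,dm^1$.
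\item The \emph{relay} is located at $(3+r)(\cos\frac{\pi\theta}3,\sin\frac{\pi\theta}3)$, $|r|\le2$, and obeys $\dot\theta=1$, $\dot r=\chi(r)\ell$.
\item The \emph{memory} has coordinates $(y_1,y_2)$ and obeys
\[\dot y_1=\chi(y_1)\int\omega(\theta)(y_1-\sigma(r))\,dm^2,\qquad\dot y_2=\chi(y_2)y_2.\]
\item The \emph{detector} has first coordinate $z$ and obeys $\dot z=\chi(z)\big(z+\int\psi\,dm^3\big)$.
\end{enumerate}
Each population stays in its block, and the relay stays in its annulus. We multiply the functions above by smooth cutoffs equal to $1$ on these sets, with disjoint supports that avoid the center of the annulus. This gives a dynamics of the form \eqref{eq:pairwise}. It satisfies \ref{c1}--\ref{c4} for a large square $\K$.

For a word $q\in\{-1,1\}^n$, put $y^q\triangleq2\sum_{j=1}^nq_j3^{-j}$. Given a probability vector $p$ indexed by these $M=2^n$ words, define $m_p$ as follows. The leaders and the detector are at the centers of their blocks, the relay is at $r=\theta=0$, and
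\[m^3=\sum\nolimits_qp_q\delta_{(y^q,\,e^{-6n-3})}.\]
Along every motion from $m_p$, the relay and the detector remain Dirac masses, because their equations do not contain $u$. Moreover, $\theta(t)=t$, and $y_2(t)=e^{t-6n-3}$ for $t\le6n+3$. We say that a motion \emph{spells} $q$ if $\sigma(r(t))=q_j$ on $I_j\triangleq[6j-3,6j]$ for $j=1,\dots,n$.

\begin{lemma}\label{l:spell}
If a motion spells $q$, then the memory particle that starts at $y^q$ has $y_1=0$ on $[6n,6n+3]$. A particle that starts at $y^{q'}$, $q'\ne q$, has $|y_1|>1$ for all $t\ge6n$.
\end{lemma}
\begin{proof}
Compare the equation for $y_1$ with the linear equation $\dot y=\omega(t)(y-\sigma(r(t)))$. They coincide on $[-1,1]$. Since $|\sigma|\le1$, the set $\{|y|>1\}$ is forward invariant for both. So if one of two solutions with a common initial value lies in $[-1,1]$ at time $6n$, they coincide on $[0,6n]$.

Over $I_j$, the linear equation maps $y$ to $3y-2q_j$. At time $6n$ it has therefore carried $y^{q'}$ to $3^n(y^{q'}-y^q)$. This number is $0$ if $q'=q$ and a nonzero multiple of $4$ otherwise. Both claims follow, since $\omega=0$ on $[6n,6n+3]$.
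\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $p_q\ge2^{-n}$ and $p'_q=0$. By Lemma~\ref{l:sep}, it suffices to prove that $\D(m_p,m_{p'})\ge1/4$.

If all leaders use the same relaxed control, $\ell$ can be any $1$-Lipschitz function with $\ell(0)=0$ and $|\ell|\le1$. Put $q_0\triangleq0$ and choose
\[\ell(t)=\tfrac12(q_j-q_{j-1})\min\{1,\ t-(6j-6),\ 6j-3-t\}\quad\text{on }[6j-6,6j-3],\quad j=1,\dots,n,\]
with $\ell=0$ elsewhere. The integral of $\ell$ over the $j$th of these intervals is $q_j-q_{j-1}$. Hence $r=q_j$ on $I_j$, and the resulting motion $m^*(\cdot)\in\X(m_p)$ spells $q$. By Lemma~\ref{l:spell}, $\int\psi\,dm^3=p_q$ on $[6n+1,6n+2]$. The function $z$ is nondecreasing, and $\chi(z)=1$ while $z\le1$. Thus $z(6n+2)\ge2^{-n}$ and
\[z(7n+2)\ge\min\{1,(e/2)^n\}=1.\]

Suppose that $m'(\cdot)\in\X(m_{p'})$ and $\dd(m^*(\cdot),m'(\cdot))<1/4$. By \eqref{eq:blocks}, its relay and detector satisfy $|r-r'|<1/2$ and $|z-z'|<1/2$ at all times. So $m'(\cdot)$ also spells $q$. Along this motion $\int\psi\,dm^3$ vanishes identically. Indeed, $y_2\le e^{-3}$ for $t\le6n$, while for $t\ge6n$ every particle of positive weight has $|y_1|>1$. Therefore $z'\equiv0$, which contradicts $z(7n+2)\ge1$.
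\end{proof}

\section{Exact growth rate for Lipschitz dynamics}\label{s:sharp}

\begin{theorem}\label{th:sharp}
\begin{enumerate}[label=(\roman*)]
\item Under \ref{c1}--\ref{c4}, for all $T>0$ and $\varepsilon\in(0,1]$,
\[N(\varepsilon,T)\le C\big(e^{(a+b)T}/\varepsilon\big)^d,\]
where $C$ depends only on $d$ and $\K$.
\item Let $d\ge1$, $a,b>0$ and $\lambda\in(a,a+b)$. There exist a cube $\K$, an autonomous dynamics with $U=\{-1,1\}$ that satisfies \ref{c1}--\ref{c4} with these $a$ and $b$, and constants $c,\varepsilon_0,T_0>0$ such that
\[N(\varepsilon,T)\ge c\,\frac{(e^{\lambda T}/\varepsilon)^d}{\ln(e^{\lambda T}/\varepsilon)}\qquad\text{for all }\varepsilon\le\varepsilon_0,\quad T\ge T_0.\]
\end{enumerate}
\end{theorem}

In Section~\ref{s:smooth}, each number $p_q$ was stored in one light particle, and most of the time was spent on selecting it. To reach the optimal rate, we spread each $p_q$ over the whole memory. We also make the selection in bounded time, and let a chaotic flow reveal it afterwards. The spreading uses random Fourier features \cite{RR}.

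\begin{lemma}\label{l:code}
There is an absolute constant $C_0$ with the following property. If $M\ge2$ and $J\ge C_0M\ln M$, there exists a continuous map $\Xi:\Sigma_M\to[-1,1]^J$ such that
\[\frac1J\sum_{l=1}^J\big(\Xi_l(p)-\Xi_l(p')\big)^2\ge\frac14\qquad\text{whenever }|p-p'|_\infty\ge\frac1M.\]
\end{lemma}
\begin{proof}
Put $\Xi_l(p)\triangleq\cos(\langle\omega_l,p\rangle+\theta_l)$, where the $\omega_l$ are uniform on $[-2M,2M]^M$, the $\theta_l$ are uniform on $[0,2\pi]$, and all are independent. Write $\operatorname{sinc}s=s^{-1}\sin s$. If $|p-p'|_\infty\ge1/M$, then
\[\mathbb E\big(\Xi_l(p)-\Xi_l(p')\big)^2=1-\prod\nolimits_q\operatorname{sinc}\big(2M(p_q-p'_q)\big)\ge1/2.\]
The summands lie in $[0,4]$. By Hoeffding's inequality, their average is below $3/8$ with probability at most $e^{-J/512}$.

The average is a $16M^2$-Lipschitz function of $(p,p')$ for the maximum norm. The set of pairs under consideration contains a $(128M^2)^{-1}$-net with at most $(128M^2)^{2M}$ points. If $C_0$ is large, then with positive probability the average is at least $3/8$ on the net. It is then at least $1/4$ on the whole set.
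\end{proof}

We also need the following classical fact.
\begin{itemize}
\item[(H)] There exist a smooth vector field $G_0$ on $\R^3$, vanishing outside $(-1,1)^3$, and sets $P_0,P_1\subset(-1,1)^3$ at distance $c_0>0$ with the following property. For every finite binary word $q$, some trajectory of $G_0$ lies in $P_{q_j}$ at time $j$ for each index $j$ of the word.
\end{itemize}
Such a field is obtained by suspending Smale's horseshoe \cite[Section 2.5]{KH} in a solid torus and applying a cutoff.

\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
Subdivide $\K$ into equal cubes of diameter at most $\varepsilon e^{-(a+b)T}/4$, using as few cubes as possible. Let $\mathcal S$ be the set of their vertices, and let $(\phi_x)_{x\in\mathcal S}$ be the multilinear hat functions. Put $E(m)\triangleq(\int\phi_x\,dm)_{x\in\mathcal S}$. By Lemma~\ref{l:stab},
\[\D(m,\mathscr I(E(m)))\le\varepsilon/4.\]

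For $\mu\in\Sigma_{|\mathcal S|}$ and a family $\beta=(\beta_x)_{x\in\mathcal S}$ of probabilities on $\mathcal U_T$, let $m(\cdot,\mu,\beta)$ be the motion produced by $\sum_x\mu_x\delta_x\otimes\beta_x$. As $\beta$ varies, these motions exhaust $\X(\mathscr I(\mu))$. By Lemma~\ref{l:stab}, the maps $(t,\mu)\mapsto m(t,\mu,\beta)$ are equicontinuous. By the Arzel\`a--Ascoli theorem, finitely many of them form an $\varepsilon/4$-net in the uniform metric.

Join the corresponding families by a polygonal path $\beta(s)$, $s\in[0,1]$, and put $\Gamma(\mu,s)\triangleq m(\cdot,\mu,\beta(s))$. This map is continuous by Lemma~\ref{l:stab}, and the supremum in Lemma~\ref{l:real} is at most $\varepsilon/2$. Hence $N(\varepsilon,T)\le|\mathcal S|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
Below, the constants $c_1,c_2,\dots$ are positive and depend only on $d,a,b,\lambda$ and $G_0$.

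\emph{Step 1: parameters.} Define $w\in(0,1)$ by $\lambda=a+b\sqrt w$. Let $L\ge1$ bound both $\|G_0\|$ and its Lipschitz constant. For an integer $k\ge1$, put
\[n\triangleq3k+d,\qquad\varrho\triangleq\frac{1-w}{n+3},\qquad\kappa\triangleq\frac{\min(a,b)\sqrt\varrho}{3L}.\]
Since $\kappa$ is of order $k^{-1/2}$, we can fix $k$ so that $k\kappa\ln2\ge d\lambda$.

Let $G$ be the field on $\R^n$ that consists of $k$ copies of $G_0$ and has zero in the last $d$ coordinates. It is $L$-Lipschitz, and its flow $\Phi$ preserves $[-1,1]^n$. For an integer $j\ge j_0\triangleq\lceil5/\kappa\rceil$, put
\[\rho_j(y,y')\triangleq\max_{0\le\theta\le\kappa j-9/2}\|\Phi_\theta y-\Phi_\theta y'\|.\]
As $L\kappa\le\lambda$, we have
\begin{equation}\label{eq:bowen}
\rho_j(y,y')\le e^{\lambda j}\|y-y'\|.
\end{equation}

\emph{Step 2: addresses, memories and labels.} One dynamics has to work for all $\varepsilon$ and $T$, so we prepare countably many scales. A \emph{level} is a pair of integers $i\ge i_0$, $j\ge j_0$. For a level, put
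\[\eta\triangleq2^{-i},\qquad h\triangleq\eta e^{-\lambda j},\qquad J\triangleq\lfloor1/h\rfloor^d,\qquad M\triangleq\Big\lfloor\frac{c_1h^{-d}}{\ln(1/h)}\Big\rfloor.\]
We choose first $c_1$ small and then $i_0$ large, so that at all levels
\[2\eta\le\min(c_0,1),\qquad2\le M\le2^{-6k}h^{-d},\qquad C_0M\ln M\le J.\]

Use (H) in each of the $k$ factors and a grid of step $2\eta$ in the last $d$ coordinates. This gives at least
\[2^{k\lfloor\kappa j-9/2\rfloor}\eta^{-d}\ge2^{-6k}h^{-d}\]
points of $[-1,1]^n$ with pairwise $\rho_j$-distances at least $2\eta$. We select $M$ of them and call them the \emph{addresses} of the level. They index the coordinates of $p\in\Sigma_M$.

Take distinct points $x^1,\dots,x^J\in h\mathbb Z^d\cap[0,1]^d$ and the map $\Xi$ of Lemma~\ref{l:code}. Put
\[\nu_p\triangleq\frac1J\sum_{l=1}^J\delta_{x^l+h\Xi_l(p)e_1/4}.\]
Atoms of $\nu_p$ and $\nu_{p'}$ with the same index are at most $h/2$ apart, and those with different indices are at least $h/2$ apart. Matching equal indices is therefore optimal, and
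\begin{equation}\label{eq:memory}
W_2(\nu_p,\nu_{p'})\ge h/8\qquad\text{if }|p-p'|_\infty\ge1/M.
\end{equation}

The sum of $h$ over all levels is finite. So, for some $c_2\le1/8$, we can assign to the levels disjoint subintervals of $[0,1]$ of lengths $2c_2h$. The midpoint $s_{ij}$ is the \emph{label} of the level. It is at distance at least $c_2h$ from all other labels.

Let $\mathcal Z$ be the set of triples $(y,s_{ij},\nu_p)$, over all levels, for which some address $q$ of that level satisfies
\[p_q=0\qquad\text{and}\qquad\rho_j(y,q)\le\eta.\]
Let $\varphi(y,s,\nu)$ be the distance to $\mathcal Z$ in $\R^n\times\R\times\mathcal P(B)$ for the metric
\[\big(\|y-y'\|^2+|s-s'|^2+W_2^2(\nu,\nu')\big)^{1/2}.\]
We claim that, for every address $q$ of the level $(i,j)$,
\begin{equation}\label{eq:signal}
\varphi(q,s_{ij},\nu_p)\ge c_2h\qquad\text{if }p_q\ge1/M.
\end{equation}
Points of $\mathcal Z$ from other levels are far enough because of their labels. Consider a point $(y,s_{ij},\nu_{p'})$ from the same level, with $p'_{q'}=0$ and $\rho_j(y,q')\le\eta$. If $q'=q$, then \eqref{eq:memory} applies. If $q'\ne q$, then $\rho_j(y,q)\ge\eta$, and $\|y-q\|\ge h$ by \eqref{eq:bowen}. This proves \eqref{eq:signal}.

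\emph{Step 3: the dynamics.} We use $n$ address blocks, a clock block, a label block and a memory block, each of mass $\varrho$, and a detector block of mass $w$. Let $\mathcal M$ be the set of probabilities with these block masses. For $m\in\mathcal M$, consider the mean of the first coordinate under the normalized distribution of a block. Denote these means by $y=(y_1,\dots,y_n)$ for the address blocks, $\tau$ for the clock, $s$ for the label and $z$ for the detector. Let $\nu$ be the normalized distribution of the memory. By \eqref{eq:blocks},
\begin{equation}\label{eq:stat}
\varrho\big(\|y-y'\|^2+|\tau-\tau'|^2+|s-s'|^2+W_2^2(\nu,\nu')\big)+w|z-z'|^2\le W_2^2(m,m').
\end{equation}

Put
\[\gamma_1(\tau)\triangleq(1-|\tau-1|)^+,\qquad\gamma_2(\tau)\triangleq(1-|\tau-3|)^+,\qquad\gamma_3(\tau)\triangleq\min\{1,(\tau-4)^+\}.\]
For $m\in\mathcal M$, define a scalar function $F(x,m,u)$ as follows. It is $0$ on the label and memory blocks, and $\kappa\min\{1,(6-\tau)^+\}$ on the clock block. On the $l$th address block it is
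\[\kappa\big(\gamma_1(\tau)u+\gamma_3(\tau)G_l(y)\big).\]
On the detector block it is
\[\min\Big\{ax_1+b\max\big\{\sqrt w\,z,\ \sqrt\varrho\min\{\gamma_2(\tau),\varphi(y,s,\nu)\}\big\},\ \ a(2-x_1)\Big\}.\]
By \eqref{eq:stat} and the inequality $3L\kappa\le b\sqrt\varrho$, on each block $F(\cdot,\cdot,u)$ is $1$-Lipschitz for the metric $a\|x-x'\|+bW_2(m,m')$. Also, $|F|\le R$ for a constant $R$ that does not depend on the positions of the blocks.

Place the blocks in a cube $\K$ so that their distances from each other and from $\R^d\setminus\K$ exceed $\max(2R/a,\operatorname{diam}B)$. Put $F\triangleq0$ on $(\R^d\setminus\K)\times\pK$. Now $F(\cdot,\cdot,u)$ is $1$-Lipschitz on its whole domain. By McShane's theorem \cite{McShane}, a real function on a subset of a metric space extends with the same Lipschitz constant. For each $u=\pm1$, we extend $F$ to $\R^d\times\pK$ and truncate it at $\pm R$. The dynamics $f\triangleq Fe_1$ satisfies \ref{c1}--\ref{c4}.

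\emph{Step 4: the motions.} Fix a level. Let $m_p\in\mathcal M$ have memory $\nu_p$, the label population at $s_{ij}e_1$, and all other populations at the centers of their blocks. Given any distribution of controls, solve the equations prescribed on the blocks in Step 3.

The clock is a Dirac mass with $\tau=\kappa t$ for $\kappa t\le5$, and $\tau\in[5,6]$ afterwards. Since $\int\gamma_1=1$, at time $2/\kappa$ each address agent has $|x_1|\le1$. The vector of means at that time is some $y^*\in[-1,1]^n$, and every such vector can be produced by constant relaxed controls. It stays unchanged until time $4/\kappa$. Later, the agents of each address block move with a common velocity, and
\[y(t)=\Phi_{\theta(t)}y^*,\qquad\theta(t)\triangleq\kappa\int_0^t\gamma_3(\tau(t'))\,dt',\qquad\theta(j)=\kappa j-9/2.\]
In particular, address agents always have $|x_1|\le3$. The detector is a Dirac mass with $z(0)=0$ and
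\[\dot z=\min\Big\{az+b\max\big\{\sqrt w\,z,\ \sqrt\varrho\min\{\gamma_2(\kappa t),\varphi^*\}\big\},\ \ a(2-z)\Big\},\]
where $\varphi^*\triangleq\varphi(y^*,s_{ij},\nu_p)$. So $z$ is nondecreasing and lies in $[0,2]$. The flow just described stays in $\mathcal M$. By uniqueness, it is the motion of $f$.

If $\varphi^*=0$, then $z\equiv0$. Suppose that $\varphi^*\ge c_2h$, and put $z_*\triangleq2a/(a+\lambda)<1$. If $z(j)<z_*$, then $a(2-z)\ge\max(\lambda z,a)$ on $[0,j]$. In that case $\dot z\ge\lambda z$ on $[0,j]$, and
\[\dot z\ge\min\{a,\ b\sqrt\varrho\,c_2h\}\qquad\text{for }5/2\le\kappa t\le7/2.\]
This gives $z(j)\ge c_3he^{\lambda j}=c_3\eta$. Taking $c_3\le z_*$, we conclude in both cases that
\begin{equation}\label{eq:fire}
z(j)\ge c_3\eta\qquad\text{if }\varphi^*\ge c_2h.
\end{equation}

\emph{Step 5: separation of the bundles.} Let $T\ge j$, $p_q\ge1/M$ and $p'_q=0$. Choose $m^*(\cdot)\in\X(m_p)$ with $y^*=q$. By \eqref{eq:signal} and \eqref{eq:fire}, its detector satisfies $z(j)\ge c_3\eta$.

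Take any $m'(\cdot)\in\X(m_{p'})$, and let $y'$ be its vector of address means at time $2/\kappa$. If $\rho_j(y',q)>\eta$, then \eqref{eq:stat} gives $\dd(m^*(\cdot),m'(\cdot))\ge\sqrt\varrho\,\eta$. Otherwise $(y',s_{ij},\nu_{p'})\in\mathcal Z$. The detector of $m'(\cdot)$ then stays at $0$, and $\dd(m^*(\cdot),m'(\cdot))\ge\sqrt w\,c_3\eta$. Thus
\[\D(m_p,m_{p'})\ge c_4\eta,\qquad c_4\triangleq\min\{\sqrt\varrho,\ c_3\sqrt w\}.\]

Finally, let $T\ge T_0\triangleq j_0$ and $\varepsilon\le\varepsilon_0\triangleq c_42^{-i_0-2}$. Take $j=\lfloor T\rfloor$ and the largest $i$ with $c_42^{-i}>3\varepsilon$. Then $i\ge i_0$ and
\[c_5e^{\lambda T}/\varepsilon\le1/h\le e^{\lambda T}/\varepsilon.\]
Lemma~\ref{l:sep} gives $N(\varepsilon,T)\ge M-1\ge M/2$, which is the required bound.
\end{proof}

Letting $\lambda\uparrow a+b$, we obtain \eqref{eq:rate}.

\section{Systems without control or without interaction}\label{s:poly}

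\begin{theorem}\label{th:poly}
Assume \ref{c1}--\ref{c4} and fix $\varepsilon>0$. There is a constant $C$, independent of $T$, such that for all $T\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $N(\varepsilon,T)\le CT$ if $f$ does not depend on $u$;
\item $N(\varepsilon,T)\le CT^6$ if $f$ does not depend on $m$.
\end{enumerate}
\end{theorem}

In both cases the bundles are convex. In the first they are singletons, and in the second the motion is an affine function of $\alpha$.

\begin{lemma}\label{l:convex}
Assume that all bundles $\X(m_0)$ are convex. Let $E:\pK\to\R^n$ be a continuous map such that $E(m)=E(m')$ implies $\D(m,m')<\varepsilon/4$. Then $N(\varepsilon,T)\le n+1$.
\end{lemma}
\begin{proof}
Put $\delta\triangleq\varepsilon/4$. By compactness and Lemma~\ref{l:stab}, there is $r>0$ such that $\|E(m)-E(m')\|<r$ implies $\D(m,m')<\delta$. Cover $E(\pK)$ by finitely many open balls of radius $r$ with centers $E(m_i)$. Let $(\omega_i)$ be a subordinate partition of unity.

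Take a $\delta$-net $\hat m_1(\cdot),\dots,\hat m_J(\cdot)$ in the set of all motions. By convexity, there are continuous paths $\gamma_i:[0,1]\to\X(m_i)$ such that $\dd(\gamma_i(j/J),\hat m_j(\cdot))<2\delta$ whenever $\X(m_i)$ contains a motion that close to $\hat m_j(\cdot)$. Put
\[\Gamma(\zeta,s)\triangleq\sum\nolimits_i\omega_i(\zeta)\gamma_i(s).\]

Let $\zeta=E(m_0)$. Then $\D(m_0,m_i)<\delta$ whenever $\omega_i(\zeta)>0$. By \eqref{eq:convex}, each $\Gamma(\zeta,s)$ is within $\delta$ of the convex set $\X(m_0)$. Conversely, a motion $m(\cdot)\in\X(m_0)$ is within $\delta$ of some $\hat m_j(\cdot)$. It is then within $3\delta$ of every $\gamma_i(j/J)$ with $\omega_i(\zeta)>0$, and hence of $\Gamma(\zeta,j/J)$. It remains to apply Lemma~\ref{l:real}.
\end{proof}

The next lemma turns covering numbers into a continuous map. It uses the clustering by exponential shifts of Miller, Peng and Xu \cite{MPX}.

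\begin{lemma}\label{l:width}
Let $(X,\mathfrak d)$ be a totally bounded pseudometric space, and let $\mathcal N(r)$ be the least cardinality of an $r$-net in it. Given $\delta>0$, put
\[\rho\triangleq\frac{\delta}{8\ln(4\mathcal N(\delta))},\qquad k\triangleq\lfloor\log_2\mathcal N(\rho)\rfloor+1.\]
Then there is a continuous map $E:X\to\R^{2k}$ whose fibers have diameter at most $4\delta$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal N(\delta)\ge2$. Let $(x_i)$ be a $\delta$-net of this cardinality, and let $\tau_i$ be independent exponential variables of mean $8\rho$. Put
\[s_i(x)\triangleq\tau_i-\mathfrak d(x,x_i),\qquad\Delta_i(x)\triangleq\big(s_i(x)-\max_{j\ne i}s_j(x)\big)^+.\]
The functions $\Delta_i$ are $2$-Lipschitz, and at most one of them is positive at each point.

For every real $t$, we have $\mathbb P(\tau_i>t+2\rho)\ge e^{-1/4}\mathbb P(\tau_i>t)$. Conditioning on $(\tau_j)_{j\ne i}$ and summing over $i$, we get for each fixed $x$
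\[\mathbb P\big(\max\nolimits_i\Delta_i(x)>2\rho\big)\ge e^{-1/4}\sum\nolimits_i\mathbb P(\Delta_i(x)>0)=e^{-1/4}>3/4.\]
Call a sample $(\tau_i)$ admissible if $\max_i\tau_i\le\delta$. By the choice of $\rho$, this has probability at least $3/4$. Both events therefore hold with probability greater than $1/2$.

Since $2^{-k}\mathcal N(\rho)<1$, there are $k$ samples such that each point of a $\rho$-net has $\max_i\Delta_i>2\rho$ for some admissible sample among them. Then each point of $X$ has $\max_i\Delta_i>0$ for some admissible sample.

To each admissible sample assign the map $x\mapsto\sum_i\Delta_i(x)(1,i)\in\R^2$, and to each other sample the zero map. Let $E$ consist of these $k$ maps. If $E(x)=E(x')$, then $\Delta_i(x)=\Delta_i(x')>0$ for some admissible sample and some $i$. Thus $s_i(x)=\max_js_j(x)\ge-\delta$, which gives $\mathfrak d(x,x_i)\le2\delta$. The same holds for $x'$.
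\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Below, $C$ denotes constants independent of $T$. By the compactness of $\pK$, there are finitely many Lipschitz functions $\phi_i:\K\to[0,1]$ and $\delta\in(0,1)$ such that
\[\max_i\Big|\int\phi_i\,d(m-m')\Big|\le8\delta\quad\Longrightarrow\quad W_2(m,m')\le\varepsilon/8.\]
Take a partition $(t_j)$ of $[0,T]$ with at most $CT$ points and step at most $\varepsilon/(32R)$. Put
\[\Psi(m(\cdot))\triangleq\Big(\int\phi_i\,dm(t_j)\Big)_{i,j}\in[0,1]^n,\qquad n\le CT.\]
Since motions are $R$-Lipschitz,
\begin{equation}\label{eq:features}
|\Psi(m(\cdot))-\Psi(m'(\cdot))|_\infty\le8\delta\quad\Longrightarrow\quad\dd(m(\cdot),m'(\cdot))\le3\varepsilon/16.
\end{equation}

In case (i), let $E(m_0)$ be the value of $\Psi$ at the only motion from $m_0$. This map is continuous by Lemma~\ref{l:stab}, and Lemma~\ref{l:convex} gives the result.

In case (ii), let $x(\cdot,x_0,\xi)$ be the trajectory of an agent. For $\ell$ in the unit ball of $\ell_1^n$, put
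\[H_\ell(x_0)\triangleq\sup_{\xi\in\mathcal U_T}\sum\nolimits_{i,j}\ell_{ij}\phi_i(x(t_j,x_0,\xi)).\]
The functions under the supremum are bounded by $1$ in absolute value and are $Ce^{aT}$-Lipschitz in $x_0$. Hence the same is true of $H_\ell$, and almost optimal controls can be chosen piecewise constant in $x_0$. It follows that $\ell\mapsto\int H_\ell\,dm_0$ is the support function of the convex set $\Psi(\X(m_0))$.

Let $\mathcal L$ be a $\delta$-net of the unit ball of $\ell_1^n$ with $|\mathcal L|\le(3/\delta)^n$. Define a continuous pseudometric on $\pK$ by
\[\mathfrak d(m,m')\triangleq\max_{\ell\in\mathcal L}\Big|\int H_\ell\,d(m-m')\Big|.\]
The Hausdorff distance between $\Psi(\X(m))$ and $\Psi(\X(m'))$ in the maximum norm is the uniform distance between their support functions on this ball. So it is at most $\mathfrak d(m,m')+2\delta$. By \eqref{eq:features},
\begin{equation}\label{eq:pseudo}
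\mathfrak d(m,m')\le4\delta\quad\Longrightarrow\quad\D(m,m')<\varepsilon/4.
\end{equation}

We bound the covering numbers of $\mathfrak d$ by Maurey's sampling argument \cite{Pisier}. Let $r\in(0,1]$. By Hoeffding's inequality and a union bound over $\mathcal L$, every $m$ is within $r/2$ of an empirical measure with $\lceil8r^{-2}\ln(4|\mathcal L|)\rceil\le CTr^{-2}$ atoms. Moving the atoms to a lattice with at most $(Ce^{aT}/r)^d$ points costs at most another $r/2$. Therefore
\[\ln\mathcal N(r)\le CTr^{-2}\big(T+\ln(1/r)\big).\]
In Lemma~\ref{l:width} we thus have $1/\rho\le CT^2$ and $k\le CT^6$. By \eqref{eq:pseudo}, the resulting map satisfies the assumption of Lemma~\ref{l:convex}.
\end{proof}

\begin{remark}
We do not know the best power of $T$ in Theorem~\ref{th:poly}(ii). The linear order in (i) is optimal, by the product construction of \cite{BS}. Take $d=3$, $f=G_0$ and $n=\lfloor T\rfloor$. Let $x^q$, $q\in\{0,1\}^n$, be the initial points given by (H). For $p\in[0,1]^n$, let $m_p$ be the law of $x^q$ when the $q_j$ are independent with means $p_j$. Antipodal boundary points of the cube $[0,1]^n$ produce motions at distance at least $c_0$. By the Borsuk--Ulam theorem, $N(\varepsilon,T)\ge\lfloor T\rfloor$ for $\varepsilon<c_0/2$.
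\end{remark}

\end{document}
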